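# Stabilizer Schedules in Adam Select Exactly the Operator Monotone Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, Adam has a Euclidean bias when its stabilizer is constant, a Burg-barrier bias when the stabilizer decays exponentially, and an $\ell_\infty$ bias when it is absent. What else can a data-independent stabilizer schedule select? We answer this for full-batch Adam on linear classifiers with vanishing steps. A differentiable, strictly convex regularizer is selectable if and only if it is equivalent to a separable one whose inverse derivative is operator monotone. The selectable norms are exactly the $\ell_p$ norms with $2\le p\le\infty$. The Burg barriers and the Euclidean regularizer form the extreme rays of the selectable class, and they are precisely what monotone annealing reaches. At a small fixed step, no schedule selects any other such regularizer exactly. Nevertheless, the schedule $\epsilon_t=U_t^{p-1}$, with independent uniform $U_t$, attains the $\ell_p$ margin at a small fixed step up to an explicit error that does not depend on Adam's memory.

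## 1 Introduction

The stabilizer in Adam's denominator helps decide which separator is learned. A constant stabilizer leads to the Euclidean margin (Wang et al., 2022), and removing it leads to the $\ell_\infty$ margin (Zhang et al., 2024). For the memoryless update, exponential annealing joins these endpoints by a path of Burg-barrier minimizers (Wang et al., 2026). Anonymous (2026) shows that fixed-step Adam stays on this path. Its two filters only change the annealing rate from $k$ to $k/\sigma$, and polynomial modulation leaves the limiting direction unchanged.

This persistence suggests two questions. Is the Burg path forced by Adam's update, or by the schedules considered so far? And is there an intermediate bias that memory renormalization leaves fixed, so that it needs no recalibration? We answer both by determining the range of the stabilizer schedule.

**From one path to a cone.** On a single example, every Adam step applies a multiple of some map $x\mapsto x/(|x|+y)$ to the features. By Löwner's theorem, these maps generate the cone of operator monotone functions. This elementary restriction turns out to be the only one. Each function $f$ in the cone defines a regularizer $\Psi^f$, and one schedule selects $\Psi^f$ on every feasible data set.

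**From the cone back to the path.** The extreme rays of the cone are the Burg barriers and the Euclidean regularizer. Reaching any other ray requires both a nonmonotone stabilizer and, among the regimes below, vanishing steps.

| Steps | Schedule | Selectable regularizers | Selectable norms |
|---|---|---|---|
| Vanishing | Arbitrary | Exactly the $\Psi^f$ | Exactly $\ell_p$, $2\le p\le\infty$ |
| Vanishing | Nonincreasing | Exactly Burg and Euclidean | Exactly $\ell_2,\ell_\infty$ |
| Small and fixed | Arbitrary | At most Burg and Euclidean | At most $\ell_2,\ell_\infty$ |

## 2 Related Work

**Stabilizers and implicit bias.** The closest results are the two annealing theorems. Wang et al. (2026) treat exponential schedules without memory, under square-summable steps. Anonymous (2026) treats exponential–polynomial schedules with both filters at a small fixed step, and classifies full trajectories. We study only the limiting direction, but allow every schedule and prove converses. Fan and Szepesvári (2026) quantify the passage from $\ell_\infty$ to Euclidean behavior under a small constant stabilizer. Gronich and Vardi (2026) vary the learning rate of unstabilized Adam and rule out convex implicit regularizers for deep linear networks when that rate decays slowly.

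**Other routes to $\ell_p$ geometry.** Steepest descent (Gunasekar et al., 2018) and mirror descent (Sun et al., 2022) maximize $\ell_p$ margins by building the norm into the update. Padam changes the exponent of the second moment (Chen et al., 2020). Here Adam's update is unchanged, and only one scalar sequence is designed.

**Borrowed tools.** We use Löwner's representation (Löwner, 1934) in the form given by Kubo and Ando (1980). The separability argument follows Leontief (1947), and the last step of the norm classification is due to Bohnenblust (1940). Reshaping a nonlinearity by rapid perturbation is the dither principle of control theory (Zames and Shneydor, 1976). Our moment comparison adapts estimates of Zhang et al. (2024) and Fan and Szepesvári (2026). The endpoints $p=2,\infty$ are essentially known, and for $p=\infty$ we use the averaging argument of Xie and Li (2024).

## 3 Problem Setup

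A *problem* consists of a margin matrix $Z$ with rows $z_i\in\mathbb R^d$, positive weights, a loss and an initial point $w_1$. Put
$$\gamma(w)=\min_i z_i^\top w,\qquad \gamma_p=\max_{\|u\|_p\le1}\gamma(u),\qquad G=\max_i\|z_i\|_1,$$
and assume $\gamma_\infty>0$. The loss is either
$$L(w)=\sum_i\omega_ie^{-z_i^\top w}\qquad\text{or}\qquad R(w)=\sum_J\omega_J\log\Big(1+\sum_{i\in J}e^{-z_i^\top w}\Big).$$
The groups $J$ partition the rows, and $\omega_i=\omega_J$ for $i\in J$. The second form covers logistic and softmax regression.

With loss gradient $g_t$ at $w_t$ and $m_0=v_0=0$, Adam (Kingma and Ba, 2015) is
$$\begin{aligned}m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,& v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\ w_{t+1}&=w_t+\eta_th_t,& h_t&=-\frac{m_t/C_{1,t}}{\sqrt{v_t/C_{2,t}}+\epsilon_t}.\end{aligned}\tag{1}$$
Scalar functions act coordinatewise, $\beta_1,\beta_2\in[0,1)$, and $C_{\ell,t}$ is either $1$ or $1-\beta_\ell^t$ throughout. Write $S_t=\sum_{s<t}\eta_s$. Steps are *vanishing* if $\eta_t\downarrow0$ and $S_t\to\infty$. Several results use the condition
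$$\beta_1^2<\beta_2\quad\text{or}\quad\beta_1=0.\tag{M}$$

A *schedule* is a positive sequence $(\epsilon_t)$, deterministic or random, chosen independently of the problem.

A *regularizer* is a family $\Psi=(\Psi_d)_{d\ge1}$ of differentiable, strictly convex functions on cubes $(-A,A)^d$, where $0<A\le\infty$. Each $\Psi_d$ has compact sublevel sets and is minimized at zero. We assume no symmetry, no separability and no relation between dimensions. A problem is *feasible* if $\{Zu\ge\mathbf 1\}$ meets the cube. A schedule *selects* $\Psi$ if, on each feasible problem, almost surely
$$\gamma(w_t)\to\infty,\qquad \frac{w_t}{\gamma(w_t)}\to\operatorname*{arg\,min}_{Zu\ge\mathbf 1}\Psi_d(u).\tag{2}$$
We call this minimizer the *selector*. Two regularizers are *equivalent* if they have the same cubes and their gradients are positive multiples of each other at every point. Equivalent regularizers have the same selectors.

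A schedule *selects a norm* $\mathcal N$ on $\mathbb R^d$ if, on each problem in $\mathbb R^d$, almost surely $\gamma(w_t)\to\infty$ and $\gamma(w_t)/\mathcal N(w_t)\to\max_{\mathcal N(u)\le1}\gamma(u)$.

## 4 Theory

We classify the selectable regularizers, locate the Burg path among them, and then turn to norms.

### 4.1 Complete classification of regularizers

A function is *operator monotone* on $[0,\infty)$ if $0\preceq X\preceq Y$ implies $f(X)\preceq f(Y)$ for Hermitian matrices of every size. A *response* is a nonzero continuous operator monotone function with $f(0)=0$. Löwner's theorem states that the responses are exactly the functions
$$f(x)=\int_{[0,\infty]}\phi_y(x)\,\mu(dy),\qquad \phi_y(x)=\frac{x(1+y)}{x+y},\quad\phi_\infty(x)=x\qquad(x>0),\tag{3}$$
with $\mu$ a finite nonzero positive measure and $\mu(\{0\})=0$. The representing measure is unique among finite positive measures on $[0,\infty]$. Extend $f$ oddly, put $A=f(\infty)$, and define
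$$\Psi^f(u)=\sum_j\int_0^{u_j}f^{-1}(s)\,ds .$$
This is a regularizer. In particular, when $A<\infty$ it diverges at the boundary, since (3) gives $A-f(x)\ge c/(1+x)$.

**Theorem 1 (Selectable regularizers).**

*(a) For any memory and any positive steps, a regularizer selected by a schedule is equivalent to $\Psi^f$ for some response $f$.*

*(b) Under (M) and vanishing steps, every $\Psi^f$ is selected by a schedule with $\epsilon_t\to0$. The schedule depends only on $f$ and the steps.*

For example, $f(x)=\log(1+x)$ gives $\sum_j(e^{|u_j|}-1-|u_j|)$, and $f(x)=\sqrt{x+1/4}-1/2$ gives $\sum_j(u_j^2/2+|u_j|^3/3)$. In contrast, $\sum_j(u_j^2/2+u_j^4/4)$ is not selectable, although each of its two terms is. Its inverse derivative has $f''(0)=0$, whereas (3) makes $-f''$ positive and nonincreasing for every nonlinear response.

**Proof idea.** Rows with disjoint supports train independently, which forces separability. A single row then forces operator monotonicity. For the converse, we multiply a decaying envelope by independent samples whose law approximates a multiple of $(1+y)\mu(dy)$. The mean update is then proportional to $f$ of the normalized gradient, and a scalar energy inequality identifies the limit.

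### 4.2 The Burg path is the set of extreme rays

By uniqueness in (3), the extreme rays of the cone of responses correspond to point masses. A mass at infinity gives $\|u\|_2^2$. A mass at a finite point gives, up to equivalence, $B(ru)$ with $r=1/A$, where
$$B(u)=\sum_j\big[-|u_j|-\log(1-|u_j|)\big].$$
These are the Burg barriers of Wang et al. (2026) and Anonymous (2026), with the margin normalized to one.

**Theorem 2 (Monotone schedules and fixed steps).** *Assume (M), and let $f$ be a response with measure $\mu$.*

*(a) Under vanishing steps, an eventually nonincreasing schedule can select $\Psi^f$ if and only if $\mu$ is a point mass.*

*(b) There is $c_\beta>0$, depending only on the memory, with the following property. If some schedule selects $\Psi^f$ at a fixed step $\eta\le c_\beta f(1)$, then $\mu$ is a point mass.*

*Both necessity statements use (2) only on two-row problems with $G\le2/f(1)$.*

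Thus staircases, plateaus and slowly varying rates add no regularizer to those obtained from exponential or constant stabilizers.

**Proof idea.** We build two-row problems on which selection requires the two losses to stay balanced. Every ratio of stabilizer to loss, except one, pushes them out of balance. The pushes can cancel only if they are infinitesimal and rapidly interleaved. A fixed step prevents the first, and monotonicity prevents the second.

### 4.3 Norms and schedules that need no calibration

The renormalization $r=k/\sigma$ of Anonymous (2026) acts on a Burg response by $f\mapsto\sigma f$. This action extends to the whole cone. If $\Psi^{\sigma f}$ is equivalent to $\Psi^f$ for every $\sigma>0$, then $A=\infty$ and $f^{-1}(s/\sigma)=c_\sigma f^{-1}(s)$, so $f$ is a power. The fixed points are therefore the multiples of $x^{1/(p-1)}$ with $2\le p<\infty$, whose regularizers are $\|u\|_p^p$. The next theorem also covers nonsmooth norms.

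**Theorem 3 (Selectable norms).** *Let $\beta_1\le\beta_2$, let the steps vanish, and fix $d\ge3$. Some schedule selects a given norm on $\mathbb R^d$ if and only if that norm is a multiple of $\ell_p$ with $2\le p\le\infty$. Necessity holds for any memory and steps. A nonincreasing schedule can select $\ell_p$ in all dimensions if and only if $p\in\{2,\infty\}$.*

A power response can be rescaled freely. Hence Theorem 2(b) excludes exact selection of $\ell_p$ in all dimensions, for $2<p<\infty$, at every fixed step. An elementary schedule still comes close.

**Theorem 4 (An explicit $\ell_p$ schedule).** *Assume (M), fix a problem, and let $2<p<\infty$. Let the steps be vanishing, or fixed below a positive threshold depending on $Z$ and the memory. Put $\eta_\infty=\lim\eta_t$ and*
$$\epsilon_t=e_t\,U_t^{\,p-1},$$
*where the $U_t$ are independent and uniform on $(0,1)$. The envelope $e_t>0$ is deterministic and nonincreasing with $\log(e_t/e_{t+1})=o(\eta_t)$; it may be constant. Almost surely, $L(w_t)=o(e_t)$ and*
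$$\liminf_{t\to\infty}\frac{\gamma(w_t)}{\|w_t\|_p}\ \ge\ \gamma_p-\frac{p-2}{2(p-1)}\,G^2\eta_\infty.\tag{4}$$

Neither the schedule nor the bound involves $\beta_1$ or $\beta_2$. Substantial updates become rare, so the filters typically forget one before the next occurs.

## 5 Discussion and Limitations

The results concern full-batch linear classification and limiting directions. They give no convergence rates, and we report no experiments. Our schedules for nonextreme responses are random. They require (M), which Anonymous (2026) does not need for exponential schedules.

Theorem 2(b) is only a necessary condition. It concerns one step shared by problems of bounded row norm and arbitrary dimension. It does not decide what can be selected exactly when the step threshold may depend on the entire data set.

## 6 Conclusion

The regularizers available through Adam's stabilizer are indexed by Löwner's cone. Monotone annealing reaches its extreme rays, which explains the persistence of the Burg path. With vanishing steps, nonmonotone schedules reach the whole cone, including the $\ell_p$ geometries that memory renormalization leaves fixed.

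## A Proof Guide and Conventions

Appendix B proves necessity in the classifications of regularizers and norms. Appendix C gives two estimates used by the constructions in Appendices D and E. Appendix F proves necessity in Theorem 2.

An unmarked norm is $\ell_\infty$. We write $\Delta_t=w_{t+1}-w_t$, $L_t=L(w_t)$ and $\mathcal Z=\operatorname{conv}\{z_i\}$. Every $q\in\mathcal Z$ satisfies $\|q\|_{p'}\ge\gamma_p$, where $p'$ is conjugate to $p$. Also $\gamma(w)\ge-\log L(w)-C$. The symbol $\mathbb E_t$ conditions on $\epsilon_1,\dots,\epsilon_{t-1}$, which determine $w_t,m_t,v_t$.

All necessity proofs use only exponential loss, unit weights and $w_1=0$. Each deduction in them involves countably many problems, so it applies to random schedules on an event of probability one.

Under (M), Cauchy–Schwarz gives a constant $H=H(\beta_1,\beta_2)$ such that, for every gradient sequence,
$$|m_t/C_{1,t}|\le H\sqrt{v_t/C_{2,t}}.\qquad\text{Hence }\|\Delta_t\|\le H\eta_t.\tag{5}$$

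## B Restrictions Valid for Every Schedule

Let $\mathcal F$ be the set of finite positive combinations of the maps $x/(|x|+y)$ with $y>0$. Each $F\in\mathcal F$ is odd, is operator monotone on $[0,\infty)$, and satisfies
$$1\le F(x')/F(x)\le x'/x\qquad(0<x\le x').\tag{6}$$

**Lemma 5 (Single rows and disjoint rows).** *On a single row $z$, we have $w_n=F_n(z)$ with $F_n\in\mathcal F$ for $n\ge2$. Every nonzero limit of positive multiples of $w_n$ therefore has the sign pattern of $z$. If two rows have disjoint supports, the run on each support equals the corresponding single-row run.*

*Proof.* For one row, $-g_t=L_tz$. Thus $h_t=\alpha_tz/(\zeta_t|z|+\epsilon_t)$ with scalars $\alpha_t,\zeta_t>0$. The sign statement follows from (6). For disjoint supports, the gradient on each support depends only on the parameters there, and (1) is coordinatewise. □

### B.1 Proof of Theorem 1(a)

**1. Restriction to coordinate blocks.** Take $u\ne0$ in the cube and put $z=\nabla\Psi_d(u)$. Strict convexity gives $z^\top u>0$. By the KKT conditions, $u$ is the selector for the row $z/z^\top u$. Lemma 5 shows that $u$ and $z$ have the same signs.

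Let $I$ be a coordinate set with $u_I\ne0$. Consider the rows $z_I/z_I^\top u$ and $z_{I^c}/z_{I^c}^\top u$, padded with zeros, and omit the second if $z_{I^c}=0$. Their selector is again $u$. By Lemma 5, the run on the first row alone, in dimension $|I|$, has normalized limit $u_I$. That problem is feasible, so its selector is $u_I$. Consequently
$$\nabla\Psi_{|I|}(u_I)\ \text{ is a positive multiple of }\ (\nabla\Psi_d(u))_I.\tag{7}$$

**2. Separability.** Fix $\alpha\in(0,A)$ and set $\rho(s)=\partial_1\Psi_2(s,\alpha)/\partial_2\Psi_2(s,\alpha)$. This function is continuous and has the sign of $s$. Apply (7) at $(u,\alpha)\in\mathbb R^{d+1}$, first with each $I=\{j,d+1\}$ and then with $I=\{1,\dots,d\}$. It follows that $\nabla\Psi_d(u)$ is a positive multiple of $\rho(u)$.

The class $\mathcal F$ is invariant under positive scaling of arguments and values. Hence, for each $u\neq0$, Lemma 5 supplies $F_n\in\mathcal F$ with
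$$u_j=\lim_nF_n(\rho(u_j))\qquad(1\le j\le d).\tag{8}$$
In particular $\rho$ is injective, and so strictly increasing.

**3. The inverse is a response.** We first show that $|\rho(s)|\to\infty$ as $|s|\to A$. If $A=\infty$, then (6) and (8) give $|s|/\alpha\le|\rho(s)|/\rho(\alpha)$ for $|s|>\alpha$. If $A<\infty$, fix $v\in(-A,A)^2$ with $v_2>\alpha$. For $s$ close to $\pm A$ we have $\Psi_2(s,\alpha)>\Psi_2(v)$, so convexity gives
$$\rho(\alpha)(v_2-\alpha)<\rho(s)(s-v_1).$$
Taking $v_1$ close to the same endpoint proves the claim.

Thus $f=\rho^{-1}$ is continuous on $\mathbb R$ and $f(0)=0$. Since $d$ is arbitrary, (8) makes $f$ a limit of members of $\mathcal F$ on every finite set. So $f$ is odd. An inequality $f(X)\preceq f(Y)$ involves only finitely many eigenvalues, so $f$ is operator monotone. Step 2 gives the equivalence with $\Psi^f$. □

### B.2 Necessity in the norm classification

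Let $\mathcal N$ be selected, with dual norm $\mathcal N^*$. For almost every $z$, all coordinates are nonzero and $u=\nabla\mathcal N^*(z)$ exists. It is the unique maximizer of $z^\top u$ on the unit ball of $\mathcal N$. Hence it is the limiting direction for the row $z$, and it has the signs of $z$.

**1. Symmetry.** Adam from zero commutes with each signed permutation $\Pi$. Therefore $\log\mathcal N^*$ and $\log(\mathcal N^*\circ\Pi)$ have parallel gradients almost everywhere. Both gradients have inner product one with $z$, so they agree. The functions are locally Lipschitz on the connected set $\mathbb R^d\setminus\{0\}$, and thus differ by a constant. This constant is zero because $\Pi$ has finite order. Normalize so that the coordinate vectors have dual norm one.

**2. Aggregation of two coordinates.** Let $I=\{1,2\}$ and let $\mathcal N^*_I$ be the restriction of $\mathcal N^*$ to these coordinates. For the two rows used in B.1, $u$ has margin one. Any point $u'$ of the unit ball with margin at least one has $z^\top u'\ge z^\top u$, and so equals $u$. Thus $u$ is the limiting direction for these two rows.

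By Lemma 5, $u_I/\mathcal N(u_I)$ is the limiting direction for the first row alone. It maximizes that row's margin, so it is a subgradient of $\mathcal N_I^*$ at $z_I$. Hence $(\nabla\mathcal N^*(z))_I$ is parallel to $\nabla\mathcal N^*_I(z_I)$ almost everywhere.

Describe $z_I\neq0$ by its radius $\mathcal N_I^*(z_I)$ and its angle. These coordinates are locally bi-Lipschitz, and the angular derivative of $\mathcal N^*$ vanishes almost everywhere. With $s\oplus t=\mathcal N_I^*(s,t)$, we obtain
$$\mathcal N^*(z)=\mathcal N^*(z_1\oplus z_2,0,z_3,\dots,z_d).$$
Symmetry and $d\ge3$ make $\oplus$ associative, and $\mathcal N^*(z)=|z_1|\oplus\dots\oplus|z_d|$.

**3. Bohnenblust's argument.** Let $a_n$ be the $\oplus$-sum of $n$ ones. This sequence is nondecreasing, $a_{mn}=a_ma_n$, and $a_2\le2$. Hence $a_n=n^b$ for some $b\in[0,1]$. If $b=0$, then $\oplus$ is the maximum. Otherwise $m^b\oplus n^b=(m+n)^b$, and homogeneity and continuity identify $\oplus$ with the $\ell_{1/b}$ norm. So $\mathcal N$ is an $\ell_p$ norm.

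For the row $(2,1,0,\dots,0)$, the maximum-margin direction has coordinate ratio $2^{1/(p-1)}$, which is infinite if $p=1$. Inequality (6) bounds this ratio by two. Therefore $p\ge2$. □

## C Memory Comparison and Averaging

Define
$$q_t=-\nabla\log L(w_t)\in\mathcal Z,\quad y_t=\frac{\epsilon_t}{L_t},\quad Y_t=\frac1{1+y_t},\quad h_t^0=\frac{q_t}{|q_t|+y_t},\quad P_t=q_t^\top h_t^0 .$$
Since $\gamma_\infty/d\le\|q_t\|\le G$, we have $P_t\asymp Y_t$. The memory discrepancy
$$\delta_t=\Big\|\frac{m_t}{C_{1,t}L_t}+q_t\Big\|+\Big\|\frac{\sqrt{v_t/C_{2,t}}}{L_t}-|q_t|\Big\|$$
does not depend on $\epsilon_t$.

**Lemma 6 (Comparison for arbitrary stabilizers).** *Assume (M) and $\sum_t\eta_t/(1+\epsilon_t)=\infty$. Let the steps be vanishing, or fixed below a threshold depending on $Z$ and the memory. Then $L_t\to0$. For some $\vartheta<1$ and all large $t$, we have $\delta_t\le1$ and*
$$\delta_t\le o(1)+C\sum_{s<t}\vartheta^{t-s}\|\Delta_s\|,\qquad\|h_t-h_t^0\|\le\frac{C\delta_t}{\delta_t+y_t},\qquad\|h_t\|\le CY_t,\tag{9}$$
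$$\log(L_t/L_{t+1})=\eta_tP_t\,[1+O(\delta_t+\eta_t)]\asymp\eta_tY_t.\tag{10}$$

*Proof.* Write $-g_t=\sum_i\pi_i(w_t)z_i$, with the positive coefficients obtained by differentiating the training loss, and put $M_t=\sum_i\pi_i(w_t)$. Each $\log\pi_i$ is $2G$-Lipschitz, and the loss Hessian is at most $\sum_i\pi_iz_iz_i^\top$. Until the last paragraph, use $M_t$ and $-g_t/M_t\in\mathcal Z$ in place of $L_t$ and $q_t$ in the definitions above.

For $s<t$ and $\ell=\sum_{s\le i<t}\|\Delta_i\|$, we have $\|g_s-g_t\|\le2G^2M_t\,\ell e^{2G\ell}$. Fix $\vartheta\in(\sqrt{\beta_2},1)$. By (5) and the step assumption, $\beta_2^{(t-s)/2}e^{2G\ell}\le C\vartheta^{t-s}$. Also $\beta_1\le\sqrt{\beta_2}$. Unroll both moments, applying the triangle inequality in $\ell_2$ to $\sqrt{v_t}$. This gives
$$\delta_t\le C\vartheta^t+C\sum_{s<t}\vartheta^{t-s}\|\Delta_s\|,$$
with constants uniform over small fixed steps. In particular $\limsup\delta_t\le C\lim\eta_t$.

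A coordinate of the update is $h_j=m'/(s'+y)$, where $|m'-q_j|\le\delta$ and $|s'-|q_j||\le\delta$. The identity
$$(h_j-h_j^0)(|q_j|+y)=(m'-q_j)-h_j(s'-|q_j|)$$
and the bound $|h_j|\le H$ imply
$$|h_j-h^0_j|\le(1+H)\min\{1,\ \delta/(|q_j|+y)\}.$$
This proves the last two bounds in (9), and also $|q^\top(h-h^0)|\le C\delta Y$.

Taylor's formula now shows that each late step decreases the training loss by at least $c\eta_tM_tY_t$. If the loss had a positive limit, $M_t$ would be bounded below. The decreases would then be at least $c\eta_t/(1+\epsilon_t)$, whose sum diverges. So the loss tends to zero and every margin diverges.

It follows that $M_t/L_t\to1$ and $g_t/M_t-\nabla\log L(w_t)\to0$. Returning to the original normalization changes $\delta_t$ by $o(1)$, and the coordinate estimate applies unchanged. Taylor's formula for $\log L$, whose Hessian is bounded, gives (10). □

**Lemma 7 (Martingale averaging).** *Let $\tau_t\ge0$ be predictable and put $T_n=\sum_{t<n}\tau_t$. If $\xi_t$ is bounded and adapted with $\mathbb E_t\|\xi_t\|^2\le C\tau_t$, then $\sum_{t<n}(\xi_t-\mathbb E_t\xi_t)=o(T_n)$ almost surely on $\{T_n\to\infty\}$.*

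*Proof.* Since $\sum_t\tau_t/(1+T_{t+1})^2\le1$, the martingale with increments $(\xi_t-\mathbb E_t\xi_t)/(1+T_{t+1})$ is bounded in $L^2$. Apply Kronecker's lemma. □

## D Selection of an Arbitrary Response

**Proposition 8 (Averaged response).** *Assume (M) and vanishing steps. Let $k_t>0$ be bounded and deterministic, put $\tau_t=\eta_tk_t$, and suppose $T_n=\sum_{t<n}\tau_t\to\infty$. Let $X_t>0$ be independent, and suppose that, for a response $f$,*
$$f_t(x):=k_t^{-1}\,\mathbb E\frac{x}{|x|+X_t}\longrightarrow f(x)\qquad(x\in\mathbb R).$$
*Then $\epsilon_t=e^{-T_t}X_t$ selects $\Psi^f$.*

*Proof.* Fix a feasible problem with selector $u_*$. Then $\gamma(u_*)=1$ and $A\gamma_\infty>1$. Monotonicity makes $f_t\to f$ locally uniform. Lemma 7 applies to any adapted quantity bounded by $C\eta_t/(1+X_t)$. In particular $\sum_t\eta_t/(1+X_t)=\infty$, so Lemma 6 applies and $\delta_t\to0$. Set
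$$x_t=e^{T_t}L_t,\qquad Q_t=x_tq_t,\qquad\Lambda_n=\sum_{t<n}\eta_tP_t .$$
Then $h_t^0=Q_t/(|Q_t|+X_t)$ and $\mathbb E_th_t^0=k_tf_t(Q_t)$.

Let $\varphi\ge0$ be bounded, Lipschitz and integrable at $-\infty$, and put $\Phi(s)=\int_{-\infty}^s\varphi$. By (10), the increment of $\log x_t$ is $\tau_t-\eta_tP_t(1+o(1))$, which tends to zero. Hence
$$0\le\Phi(\log x_n)=\sum_{t<n}\varphi(\log x_t)(\tau_t-\eta_tP_t)+o(T_n+\Lambda_n).\tag{11}$$

**1. Large normalized losses are negligible.** As $K\to\infty$, $q^\top f(Kq)$ increases to $A\|q\|_1\ge A\gamma_\infty>1$. By compactness of $\mathcal Z$, there are $K,c>0$ with $q^\top f(Kq)\ge1+2c$ on $\mathcal Z$.

Let $\varphi$ be zero below $\log K$, one above $\log2K$, and linear in between. Write $T_n^\varphi$ and $\Lambda_n^\varphi$ for the sums defining $T_n$ and $\Lambda_n$, weighted by $\varphi(\log x_t)$. When $x_t\ge K$,
$$P_t\ge q_t^\top\frac{Kq_t}{K|q_t|+X_t}.$$
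Lemma 7 therefore gives $\Lambda_n^\varphi\ge(1+c)T_n^\varphi-o(T_n)$. Together with (11), this shows that $T_n^\varphi$, $\Lambda_n^\varphi$ and $\Phi(\log x_n)$ are all $o(T_n+\Lambda_n)$.

Let $\mathcal G_n=\{t<n:x_t\le2K\}$. On this set $P_t\le C/(1+X_t)$, so it contributes $O(T_n)$ to $\Lambda_n$. Hence $\Lambda_n=O(T_n)$. The times outside $\mathcal G_n$ thus contribute $o(T_n)$ to $T_n$, to $\Lambda_n$ and, by (9), to the path length. Moreover $\log x_n\le o(T_n)$, so
$$\liminf_n\gamma(w_n)/T_n\ge1.\tag{12}$$

**2. Averaging the updates.** Fix $\delta>0$. At late times in $\mathcal G_n$, (9) bounds $\|h_t-h_t^0\|$ by $C\cdot2K\delta/(2K\delta+X_t)$. The $\eta_t$-weighted sum of these bounds is at most $(Cf(2K\delta)+o(1))T_n$. Let $\delta\downarrow0$ along a sequence, and apply Lemma 7 to $\eta_th_t^0$ on $\mathcal G_n$. We obtain
$$w_n=\sum_{t\in\mathcal G_n}\tau_tf(Q_t)+o(T_n).\tag{13}$$

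**3. Optimality.** Use (11) with $\varphi(s)=\min\{e^s,2K\}$. Step 1 and Lemma 7 give
$$\sum_{t\in\mathcal G_n}\tau_t\big[Q_t^\top f(Q_t)-x_t\big]\le o(T_n).$$
Since $\nabla\Psi^f(f(Q_t))=Q_t$ and $Q_t^\top u_*\ge x_t$, convexity yields
$$\Psi^f(f(Q_t))\le\Psi^f(u_*)+Q_t^\top f(Q_t)-x_t .$$
The vectors $f(Q_t)$ in (13) lie in a compact subset of the cube. By Jensen's inequality, every cluster point of $w_n/T_n$ has objective at most $\Psi^f(u_*)$. It is feasible by (12), so it equals $u_*$. This proves (2). □

**Proof of Theorem 1(b).** Put $\bar y_t=\sqrt{1+S_t}$, and let $\mu_t$ be the image of $\mu$ under $y\mapsto\min\{y,\bar y_t\}$. Choose
$$k_t^{-1}=\int(1+y)\,\mu_t(dy),\qquad X_t\sim k_t(1+y)\,\mu_t(dy).$$
Then $f_t(x)=\int\phi_y(x)\,\mu_t(dy)\to f(x)$ for $x>0$, by dominated convergence. Also $f(1)\le k_t^{-1}\le2f(1)\bar y_t$, so integral comparison gives $T_t\ge(\bar y_t-1)/f(1)$. Proposition 8 applies, and $\epsilon_t\le\bar y_te^{-T_t}\to0$. □

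**Sufficiency in Theorem 2(a).** For a point mass at $y<\infty$, take $X_t=y$ and $k_t=1/A$. This gives $\epsilon_t=ye^{-S_t/A}$. For $f(x)=x$, define recursively $k_t=e^{-T_t}$ and $X_t=e^{T_t}$. Then $T_t\to\infty$, $f_t\to f$ and $\epsilon_t=1$. □

## E Selection of $\ell_p$ Margins

### E.1 Proof of Theorem 4

The schedule is bounded, so Lemma 6 applies. Put $a=1/(p-1)$ and $x_t=L_t/e_t$, so that $y_t=U_t^{1/a}/x_t$. By (10), for large $t$,
$$\log x_{t+1}-\log x_t\le\eta_t\Big[o(1)-\frac{cx_t}{1+x_t}\Big].$$
Since $\sum_t\eta_t=\infty$, this implies $x_t\to0$.

**1. Conditional moments.** For $x>0$ and $\ell=1,2$,
$$\mathbb E\Big(\frac{x}{x+U^{1/a}}\Big)^\ell=x^a\int_0^{1/x}\frac{av^{a-1}}{(1+v)^\ell}\,dv .$$
As $x\downarrow0$, the two integrals increase to $C_a=\pi a/\sin\pi a$ and $(1-a)C_a$. Put $k_t=C_ax_t^a$. Uniformly for bounded $s\ge0$,
$$k_t(s^a-o(1))\le\mathbb E_t\frac s{s+y_t}\le k_ts^a,\qquad\mathbb E_t\Big(\frac s{s+y_t}\Big)^2\le(1-a)k_ts^a.\tag{14}$$
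Let $\tau_t=\eta_tk_t$ and $T_n=\sum_{t<n}\tau_t$. On the event that $T_n$ stays bounded, $\sum_t\eta_tY_t$ is almost surely finite. This contradicts (10) and $L_t\to0$. So $T_n\to\infty$, and Lemma 7 applies to adapted quantities bounded by $C\eta_tY_t$. In particular $\sum_{t<n}\|\Delta_t\|=O(T_n)$.

**2. Memory averages out, even at a fixed step.** Since $\tau_t\to0$, (9) gives
$$\sum_{t<n}\tau_t\delta_t\le o(T_n)+C\sum_{s<n}\|\Delta_s\|\sup_{t>s}\tau_t=o(T_n).$$
By Jensen's inequality, $\sum_{t<n}\tau_t\delta_t^a=o(T_n)$. Apply (14) with $s=\min\{\delta_t,1\}$, and then Lemma 7 and (9). This gives
$$\sum_{t<n}\eta_t\|h_t-h_t^0\|=o(T_n).\tag{15}$$

**3. Norm and margin.** We have $p'=1+a$ and $\|\operatorname{sign}(q)|q|^a\|_p=\|q\|_{p'}^a$. Put $W_n=\sum_{t<n}\tau_t\|q_t\|_{p'}^a\asymp T_n$. Equations (14) and (15), with Lemma 7, give
$$w_n=\sum_{t<n}\tau_t\operatorname{sign}(q_t)|q_t|^a+o(T_n),\qquad\text{so}\quad\|w_n\|_p\le(1+o(1))W_n .$$
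Hoeffding's lemma, applied to row probabilities proportional to $\omega_ie^{-z_i^\top w_t}$, yields
$$\log(L_t/L_{t+1})\ge\eta_tq_t^\top h_t-\tfrac12\eta_t^2G^2\|h_t\|^2 .$$
Sum this inequality, replace $h_t$ by $h_t^0$ using (15), and average. By (14),
$$\mathbb E_t\,q_t^\top h_t^0\ge k_t\big(\gamma_p\|q_t\|_{p'}^a-o(1)\big),\qquad\mathbb E_t\|h_t^0\|^2\le(1-a)k_t\|q_t\|_{p'}^a .$$
Consequently $\gamma(w_n)\ge[\gamma_p-\tfrac12(1-a)G^2\eta_\infty-o(1)]W_n$. If the constant in brackets is positive, division proves (4). Otherwise (4) follows from $\gamma(w_n)\to\infty$. □

### E.2 Completion of Theorem 3

The condition $\beta_1\le\beta_2$ implies (M). Theorem 4 covers $2<p<\infty$, and the constant schedule of Appendix D covers $p=2$.

For $p=\infty$, take $\epsilon_t=e^{-t^2}$. By (5), $L_t\ge e^{-Ct}$, so $y_t\to0$. Then $P_t\ge\|q_t\|_1-dy_t$ and (10) give $\gamma(w_n)\ge(\gamma_\infty-o(1))S_n$. It remains to show that $\|w_n\|\le(1+o(1))S_n$. This is immediate if $\beta_2=0$.

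Otherwise, fix a coordinate whose gradient is not identically zero. Its second moment is bounded, and is positive from some time $t_0$ on. Apply Jensen's inequality to $m_t$ and substitute $(1-\beta_2)g_t^2=v_t-\beta_2v_{t-1}$, with $v_t=0$ for $t\le0$:
$$m_t^2\le v_t+\sum_{i\ge1}c_i(v_t-v_{t-i}),\qquad c_i=\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\beta_1^{i-1}\ge0 .$$
Bound $1-v_{t-i}/v_t$ by $\log(v_t/v_{t-i})$ when $t\ge t_0+i$, and by one otherwise. For fixed $i$, the partial sums of these logarithms telescope. They are at most $Ci^2$, because $v_t$ is bounded and $v_{t+1}\ge\beta_2v_t$. Abel summation with nonincreasing steps gives
$$\sum_{t_0\le t<n}\eta_tm_t^2/v_t\le S_n+C.$$
Finally $|h_t|\le(\tfrac12+o(1))(1+m_t^2/v_t)$, which proves the norm bound.

Both endpoint schedules are nonincreasing. For $2<p<\infty$, strict convexity shows that selecting $\ell_p$ in all dimensions amounts to selecting $\Psi^f$ with $f(x)=x^{1/(p-1)}$. This response is not extreme, so Theorem 2(a) excludes nonincreasing schedules. □

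## F Monotonicity or a Fixed Step Forces an Extreme Ray

Suppose that $\Psi^f$ is selected in one of the two settings of Theorem 2. We may assume that $f$ is nonlinear. Put
$$\varrho=f(2)/f(1)\in(1,2),\qquad D(y)=\phi_y(2)-\varrho .$$
The function $D$ is strictly increasing, $D(\infty)=2-\varrho>0$, and $\int D\,d\mu=0$. It suffices to prove that
$$D(y)=0\quad\text{for }\mu\text{-almost every finite }y.\tag{16}$$
Indeed, (16) forces $\mu(\{\infty\})=0$, and $D$ has only one zero.

**1. Test problems.** Fix $\nu>0$ with $\nu(1+\varrho^2)<2-\varrho$; thus $\nu<1/2$. Enumerate the positive rationals as $x_1=1,x_2,\dots$. Problem $N$ has two rows $\kappa_N(b\pm c)$, whose columns $(b_j,c_j)$ are:

- the *probes* $(x_i,0)$, $(1,x_i)$ and $(1,-x_i)$, for $i\le N$;
- $n_N$ copies of each *driver* $(2,\nu)$ and $(1,-\varrho\nu)$.

Choose $n_N$ so that $\sum_{\text{probes}}(1+b_j+|c_j|)^2=o(n_N)$, and set $\kappa_N=1/b^\top f(b)$. Since $c^\top f(b)=0$, both rows have margin one at $f(b)$. The gradient of $\Psi^f$ there is $b$, so $f(b)$ is the selector. Moreover $n_N\kappa_N\to\kappa:=1/(2f(2)+f(1))$, and hence $G\le2/f(1)$ for large $N$. All constants below are independent of $N$.

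**2. Exact filtered updates.** Put $\xi_t=\kappa_Nc^\top w_t$ and $\theta_t=-\tanh\xi_t$. Then $-g_t=\kappa_NL_t(b+\theta_tc)$. Define
$$\alpha_t=\frac{1-\beta_1}{C_{1,t}}\sum_{i\le t}\beta_1^{t-i}L_i,\qquad\zeta_t^2=\frac{1-\beta_2}{C_{2,t}}\sum_{i\le t}\beta_2^{t-i}L_i^2 .$$
Let $\bar\theta_t$ be the average of $\theta_i$ with weights proportional to the terms of the first sum. Let $\tilde\theta_t$ and $s_t^2$ be the corresponding averages of $\theta_i$ and $\theta_i^2$ for the second sum. In this appendix, set
$$y_t=\frac{\epsilon_t}{\kappa_N\zeta_t},\qquad\lambda_t=\frac{\eta_t\alpha_t}{\zeta_t(1+y_t)} .$$
The parameter of a column with scalar entries $(b,c)$ moves by exactly $\lambda_t\Gamma_{b,c}$, where
$$\Gamma_{b,c}=\frac{(1+y)(b+c\bar\theta)}{V(b,c)+y},\qquad V(b,c)=\big(b^2+2bc\tilde\theta+c^2s^2\big)^{1/2}.$$
Here $V$ is a seminorm with $V(1,0)=1$.

Choose $c_\beta>0$ with $\sqrt{\beta_2}\,e^{2Hc_\beta}<1$. By (5), $|\log(L_{t+1}/L_t)|\le2H\eta_t/f(1)$. In both settings, therefore, $\alpha_t\asymp\zeta_t\asymp L_t$, and the averaging weights are at most $C\vartheta^{t-i}$ for some $\vartheta<1$. The weight of the current term is bounded below. Applying (5) also to the sequence $L_i(b+c\theta_i)$, we obtain
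$$\lambda_t\asymp\frac{\eta_t}{1+y_t},\qquad|\theta|\le Cs,\qquad|b+c\bar\theta|\le CV(b,c)\quad\text{for all real }b,c.\tag{17}$$
Considering $y\le1$ and $y\ge1$ separately gives $|\Gamma_{b,c}|\le C(1+|b|+|c|)$. The choice of $n_N$ now yields
$$|\log(L_{t+1}/L_t)|\le C\lambda_t,\qquad\xi_{t+1}-\xi_t=\lambda_t[W+o(1)],\qquad W=\kappa\nu(\Gamma_{2,\nu}-\varrho\Gamma_{1,-\varrho\nu}),\tag{18}$$
where $o(1)$ is uniform in $t$ as $N\to\infty$.

**3. An occupation measure.** Allow $y\in[0,\infty]$, with $\Gamma_{b,c}=b+c\bar\theta$ at infinity, and identify $\theta=\mp1$ with $\xi=\pm\infty$. The states $(y,\lambda,\theta,\bar\theta,\tilde\theta,s)$ then have compact closure. The probe $(1,0)$ has parameter $\Lambda_n=\sum_{t<n}\lambda_t$. Selection implies
$$\Lambda_n\to\infty,\qquad w_n/\Lambda_n\to f(b)/f(1),\qquad\xi_n/\Lambda_n\to0 .$$
Stop problem $N$ at a time $n$ when $\Lambda_n\ge N$ and both errors are at most $1/N$. Let $\mathsf P_N$ give mass $\lambda_t/\Lambda_n$ to the state at each time $t<n$. Pass to a subsequence with weak limit $\mathsf P$.

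The functions $\Gamma_{x,0}=\phi_y(x)$ are continuous. Hence $\int\phi_y(x)\,d\mathsf P=f(x)/f(1)$ for rational $x>0$, and then for all $x>0$. Uniqueness in (3) shows that the $y$-marginal of $\mathsf P$ is $\mu/f(1)$. In particular $\mathsf P(y=0)=0$. The other probe functions are bounded and continuous on $\{y>0\}$, so
$$\int\Gamma_{1,c}\,d\mathsf P=1\qquad\text{for every rational }c.\tag{19}$$
The function $W$ is continuous everywhere, since $V\ge b-|c|>0$ for both drivers.

**4. The rows are balanced whenever $y$ is finite.** Use $\Gamma_{1,-c}=-\Gamma_{-1,c}$, the bound $|V(1,c)-V(-1,c)|\le2$, and (17). Subtracting the two quotients gives, for $0<y<\infty$,
$$|\Gamma_{1,c}+\Gamma_{1,-c}|\le C(1+y)\min\Big\{1,\frac1{V(1,c)+y}\Big\}\le2C .$$
As $c\to\infty$, the sum tends to zero on $\{s>0,\ y<\infty\}$, because $V(1,c)\ge cs-1$. It equals two on $\{s=0\}$ and on $\{y=\infty\}$. By (19), its integral is always two. Dominated convergence therefore gives $\mathsf P(s>0,\ y<\infty)=0$. With (17) and the choice of $\nu$, we have $\mathsf P$-almost surely
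$$\begin{aligned}&\xi=\bar\theta=0,\quad W=\kappa\nu D(y)&&\text{on }\{y<\infty\},\\&W=\kappa\nu\,[2-\varrho+\nu(1+\varrho^2)\bar\theta]>0&&\text{on }\{y=\infty\}.\end{aligned}\tag{20}$$

**5. Nonincreasing schedules with vanishing steps.** Put $\tilde y_t=\epsilon_t/(\kappa_NL_t)$. Since the steps vanish, $\tilde y_t/y_t=\zeta_t/L_t\to1$ and $\lambda_t\to0$, uniformly in $N$. After a fixed time, monotonicity and (18) give
$$\log\tilde y_{t+1}-\log\tilde y_t\le C\lambda_t .$$
Clip $\log\tilde y_t$ to a compact interval. The clipped sequence is bounded and has upward variation $O(\Lambda_n)$, so its total variation is $O(\Lambda_n)$. The same bound holds for $\chi(\tilde y_t)$, for any smooth $\chi$ with compact support in $(0,\infty)$.

Let $\Xi(\xi)=\delta\tanh(\xi/\delta)$ with $\delta>0$. Summation by parts gives
$$\Big|\frac1{\Lambda_n}\sum_{t<n}\chi(\tilde y_t)\,[\Xi(\xi_{t+1})-\Xi(\xi_t)]\Big|\le C_\chi\delta .$$
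Any fixed initial segment has vanishing weight as $N\to\infty$. By (18), Taylor's formula and (20), the normalized sum tends to
$$\int\chi(y)\,\Xi'(\xi)\,W\,d\mathsf P=\frac{\kappa\nu}{f(1)}\int\chi D\,d\mu .$$
Let $\delta\downarrow0$. Since $\chi$ is arbitrary, (16) follows. This proves Theorem 2(a).

**6. Arbitrary schedules with a fixed step.** The geometric averaging weights and (18) give
$$\sum_{t<n}|\bar\theta_t-\theta_t|\le C\sum_{t<n}|\theta_{t+1}-\theta_t|\le C\Lambda_n .$$
Since $\lambda_t\le C/K$ when $y_t>K$, it follows that $\int_{y>K}|\bar\theta-\theta|\,d\mathsf P_N\le C/K$. Thus $\bar\theta=\theta$ almost surely on $\{y=\infty\}$. Equation (19) with $c=1$, together with Step 4, then gives
$$\int_{y=\infty}\theta\,d\mathsf P=0.\tag{21}$$

Let $\Phi(\xi)$ be either $\log\cosh\max\{\xi,0\}$ or $\log\cosh\xi$. At the stopping time, $0\le\Phi(\xi_n)\le\Lambda_n/N$. By (18),
$$\Phi(\xi_{t+1})-\Phi(\xi_t)=\lambda_t\Big[W\int_0^1\Phi'(\xi_t+v\lambda_tW)\,dv+o(1)\Big].$$
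The main term in brackets is continuous on the compact state space. Because the step is fixed, (17) shows that $\lambda>0$ exactly when $y<\infty$. Telescoping, passing to the limit and using (20), we obtain
$$\int_{y<\infty}\frac{\Phi(\lambda W)}{\lambda}\,d\mathsf P+\int_{y=\infty}\Phi'(\xi)\,W\,d\mathsf P=0.\tag{22}$$
For the first choice of $\Phi$, both integrands are nonnegative. Hence $\xi\le0$, that is $\theta\ge0$, almost surely on $\{y=\infty\}$. By (21), $\theta=0$ there.

For the second choice of $\Phi$, the last integral in (22) now vanishes. Therefore $W=0$ almost surely on $\{y<\infty\}$. By (20), this is (16), and Theorem 2(b) follows. □
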